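# A Short Proof of Asymptotic Normality with Pairwise Valid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument can be valid for some comparisons and invalid for others. The Validity Set Instrumental Variable (VSIV) estimator of Sun and Wüthrich selects pairs of instrument values and estimates a local average treatment effect (LATE) for each selected pair. We give a short proof of their main theorem, which states that these estimators are jointly asymptotically normal and centered at the LATEs when selection is consistent. The proof writes each estimation error exactly as a combination of two centered sample sums. It needs no delta method and no analysis of first stages that vanish. It also gives the covariance matrix in closed form and shows that the choice of instrument transformation is irrelevant. We add elementary proofs of asymptotic bias reduction and of selection consistency.

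## 1 Introduction

An instrumental variable (IV) identifies a local average treatment effect (LATE) when it satisfies exclusion, random assignment, and monotonicity (Imbens and Angrist, 1994). With a multivalued instrument, these conditions may hold for only some pairs of values. Sun and Wüthrich (2022), henceforth SW, introduce *Validity Set IV (VSIV) estimation* for this situation. Their method discards the pairs that the data refute and runs an IV regression on each remaining pair. Their main result, Theorem 3.1, states that the resulting vector is asymptotically normal and centered at the LATEs, provided that the valid pairs are selected consistently.

This paper gives a simpler proof of that theorem, with the same assumptions and the same limit distribution.

The original proof has three parts. First, it applies the delta method to $6K(K-1)$ sample moments, where $K$ is the number of instrument values. Second, it studies the IV ratios of the invalid pairs. When such a pair has no first stage, it derives the limit distribution of the denominator by another delta method and offsets it with a rate for the selection indicator. Third, it carries out a separate calculation to match the IV estimands with the LATEs. We are not aware of another published proof.

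We replace the first and third parts by one identity. Each instrument value determines a point whose coordinates are the mean treatment and the mean outcome. The IV coefficient of a pair is the slope of the line through its two points, both in the population and in the sample. The residual from the population line therefore has mean zero at both values. The estimation error is exactly the difference between the two sample means of this residual, divided by the sample first stage. The second part is not needed, because an invalid coordinate equals zero with probability tending to one.

The ingredients are classical. The slope through two group means is the estimator of Wald (1940), and its equality with IV for a binary instrument is a textbook fact (Angrist and Pischke, 2009, Section 4.1.2). Pairwise versions appear in Angrist (1991) and Kline and Walters (2019). Expressing the error of a ratio through a residual is standard in survey sampling (Cochran, 1977) and in IV asymptotics (e.g., Zhao, Ding, and Li, 2026). That consistent selection leaves a limit distribution unchanged goes back at least to Pötscher (1991, Lemma 1); see Guo et al. (2018) and Windmeijer et al. (2019) for instrument selection. Chow and Kasahara (2026) study a related covariance matrix for Wald estimators based on several binary instruments. Our contribution is to show that these simple tools give the whole VSIV theorem.

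Section 3 contains that theorem and the accompanying result on bias reduction (SW, Theorem 3.2). Both take selection consistency as a hypothesis. Section 4 establishes it for the rule that SW propose (SW, Proposition 4.1). Proofs are in Appendix A, and Appendix B covers ordered treatments. We use no result of SW. The proof of the main theorem relies only on the law of large numbers, the central limit theorem for i.i.d. vectors, and Slutsky's lemma.

**Notation:** The observable vector $(Y,D,Z)$ has law $P$, and $\widehat P$ is the empirical law of a sample of size $n$. For a law $Q$ and a function $V$ of the observables, let $Q(V)=\int V\,dQ$ and $Q_z=Q(\,\cdot\mid Z=z)$. Set $p_z=P(Z=z)$ and $\widehat p_z=\widehat P(Z=z)$. For a pair $a=(z,z')$, we write $u\in a$ for $u\in\{z,z'\}$ and define

$$
\Delta_a^Q V=Q_{z'}(V)-Q_z(V).
$$

We abbreviate $\Delta_a^P$ to $\Delta_a$ and $\Delta_a^{\widehat P}$ to $\widehat\Delta_a$.

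## 2 Identification from a Valid Pair

### 2.1 Pairwise Validity

The outcome $Y$ is real valued, the treatment $D$ takes values in $\{0,1\}$, and the instrument $Z$ has finite support $\mathcal Z$. Potential outcomes $Y_{dz}$ and potential treatments $D_z$ generate the observables through $D=D_Z$ and $Y=Y_{DZ}$. Let $\mathscr Z$ be the set of ordered pairs of distinct points of $\mathcal Z$.

**Definition 2.1** (SW). A pair $a=(z,z')\in\mathscr Z$ is **valid** if it satisfies three conditions:

(i) Exclusion: $Y_{dz}=Y_{dz'}$ almost surely for every $d$. We call the common value $Y_d(a)$.

(ii) Random Assignment: $Z$ is independent of $\big((Y_{dz},Y_{dz'})_d,\,D_z,\,D_{z'}\big)$.

(iii) Monotonicity: $D_{z'}\ge D_z$ almost surely.

The set of all valid pairs is the **largest validity pair set** $\mathscr Z_{\bar M}$.

### 2.2 The Pairwise LATE

The parameter of interest for a valid pair is the mean effect among its compliers,

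$$
\mathrm{LATE}_a=E\big[Y_1(a)-Y_0(a)\mid D_{z'}>D_z\big].
$$

**Lemma 2.1.** *If $a$ is valid and $\Delta_aD\ne0$, then $\mathrm{LATE}_a=\Delta_aY/\Delta_aD$.*

This is Theorem 1 of Imbens and Angrist (1994) applied to a single pair. Appendix A repeats their argument for completeness.

## 3 VSIV Estimation

### 3.1 Overview

Fix a function $g:\mathcal Z\to\mathbb R$. Under a law $Q$, the IV coefficient of the pair $a$ is

$$
b_a(Q)=\frac{\operatorname{Cov}_Q(g(Z),Y\mid Z\in a)}{\operatorname{Cov}_Q(g(Z),D\mid Z\in a)}. \tag{3.1}
$$

Write $b_a=b_a(P)$ and $\widehat b_a=b_a(\widehat P)$. An undefined sample ratio may be assigned any value.

For $\mathscr A\subseteq\mathscr Z$, let $\widehat\beta(\mathscr A)$ be the vector indexed by $\mathscr Z$ whose coordinate $a$ is $\widehat b_a$ if $a\in\mathscr A$ and zero otherwise. Define $\beta(\mathscr A)$ from the $b_a$ in the same way. Excluded coordinates are zero whether or not their ratios exist, which is the role of the convention $0\cdot\infty=0$ in SW.

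Let $\widehat{\mathscr Z}_0\subseteq\mathscr Z$ be a selected set of pairs, which may depend on the sample in any way. The VSIV estimator and its target are

$$
\widehat\beta_1=\widehat\beta(\widehat{\mathscr Z}_0)
\quad\text{and}\quad
\beta_1=\beta(\mathscr Z_{\bar M}).
$$

### 3.2 Asymptotic Normality under Consistent Selection

We use the two assumptions of SW, with their moment condition made explicit.

**Assumption 3.1.** The observations $(Y_i,D_i,Z_i)$ are i.i.d. with law $P$, and $E[Y^2]<\infty$.

**Assumption 3.2.** Every $a\in\mathscr Z_{\bar M}$ satisfies

$$
\operatorname{Cov}(g(Z),D\mid Z\in a)\ne0. \tag{3.2}
$$

For a pair $a=(z,z')$ satisfying (3.2), define the residual

$$
\varepsilon_a=Y-b_aD-E[Y-b_aD\mid Z=z].
$$

**Lemma 3.1.** *Let $a=(z,z')$ satisfy (3.2). Then $\Delta_aD\neq0$ and $P_z(\varepsilon_a)=P_{z'}(\varepsilon_a)=0$. Moreover,*

$$
b_a(Q)=\frac{\Delta_a^QY}{\Delta_a^QD}=b_a+\frac{\Delta_a^Q\varepsilon_a}{\Delta_a^QD} \tag{3.3}
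$$

*for every law $Q$ under which $Y$ is integrable, both $z$ and $z'$ have positive probability, and $\Delta_a^QD\ne0$.*

At $Q=P$, identity (3.3) identifies the estimand. At $Q=\widehat P$, it gives the estimation error with no remainder.

To describe the limit, put $s_a(u)=1\{u=z'\}-1\{u=z\}$ and define $\psi=(\psi_a)_{a\in\mathscr Z}$ by

$$
\psi_a=\frac{s_a(Z)\,\varepsilon_a}{p_Z\,\Delta_aD}\quad\text{for }a\in\mathscr Z_{\bar M},
\qquad \psi_a=0\quad\text{otherwise}. \tag{3.4}
$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathbb P(\widehat{\mathscr Z}_0=\mathscr Z_{\bar M})\to1$. Then*

$$
\sqrt n\,(\widehat\beta_1-\beta_1)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Y_i,D_i,Z_i)+o_p(1)\ \overset d\to\ N(0,\Sigma), \tag{3.5}
$$

*where $\Sigma=E[\psi\psi^T]$. For every valid pair $a$, coordinate $a$ of $\beta_1$ equals $\mathrm{LATE}_a$.*

The first stages of invalid pairs are unrestricted, and $\Sigma$ may be singular. As in Theorem 3.1 of SW, the law $P$ is fixed. Such limits after selection need not hold uniformly in $P$ (Leeb and Pötscher, 2005).

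Conditioning on $Z$ in (3.4) gives the covariance explicitly. For valid pairs $a$ and $a'$,

$$
\Sigma_{aa'}=\frac{1}{\Delta_aD\;\Delta_{a'}D}\sum_{u\in\mathcal Z}\frac{s_a(u)\,s_{a'}(u)}{p_u}\operatorname{Cov}\big(Y-b_aD,\;Y-b_{a'}D\mid Z=u\big). \tag{3.6}
$$

All other entries are zero. In particular, pairs with no instrument value in common have asymptotically independent estimators.

**Remark 3.1 (Choice of $g$).** SW leave open, in a footnote to their Section 3.2, which $g$ is most efficient. By (3.3), all choices satisfying (3.2) give the same $\widehat b_a$ in every sample where the ratio is defined. Hence all choices satisfying Assumption 3.2 give the same $\Sigma$. The choice can still matter for estimators that pool three or more instrument values.

**Remark 3.2 (Other Limit Sets).** The proof uses validity only to interpret $b_a$ as a LATE. Suppose that $\mathbb P(\widehat{\mathscr Z}_0=\mathscr Z_0)\to1$ for some fixed set $\mathscr Z_0$ on which (3.2) holds. Then (3.5) remains true with $\mathscr Z_0$ in place of $\mathscr Z_{\bar M}$ in the definitions of $\beta_1$ and $\psi$.

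### 3.3 Asymptotic Bias Reduction

Some invalid pairs may not be refutable, so the selected set may converge to a set larger than $\mathscr Z_{\bar M}$. SW show that screening a presumed set $\mathscr Z_P$ still weakly reduces the asymptotic bias. They define the asymptotic bias of an estimator $\tilde\beta$ as $\operatorname{plim}\|\tilde\beta-\beta_1\|_2$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Let $\mathbb P(\widehat{\mathscr Z}_0=\mathscr Z_0)\to1$, where $\mathscr Z_0\supseteq\mathscr Z_{\bar M}$ and (3.2) holds on $\mathscr Z_0$. For every $\mathscr Z_P\subseteq\mathscr Z$, with probability tending to one,*

$$
\big\|\widehat\beta(\mathscr Z_P)-\beta_1\big\|_2^2=\big\|\widehat\beta(\widehat{\mathscr Z}_0\cap\mathscr Z_P)-\beta_1\big\|_2^2+\sum_{a\in\mathscr Z_P\setminus\mathscr Z_0}\widehat b_a^{\,2}. \tag{3.7}
$$

*The asymptotic bias of $\widehat\beta(\widehat{\mathscr Z}_0\cap\mathscr Z_P)$ is $\|\beta(\mathscr Z_0\cap\mathscr Z_P)-\beta_1\|_2$. It is no larger than that of $\widehat\beta(\mathscr Z_P)$ whenever the latter exists in $[0,\infty]$.*

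The unscreened estimator may have no probability limit if a pair in $\mathscr Z_P\setminus\mathscr Z_0$ lacks a first stage. Identity (3.7) ranks the two errors in that case as well.

### 3.4 Connection to the Original Covariance Formula

SW specify their covariance matrix through a gradient. Let

$$
W_a=1\{Z\in a\}\,\big(g(Z)Y,\;Y,\;g(Z),\;g(Z)D,\;D,\;1\big)^T,
\qquad
f(w)=\frac{w_1w_6-w_2w_3}{w_4w_6-w_3w_5},
$$

so that $b_a(Q)=f(Q(W_a))$. Their matrix is the covariance of the random vector with coordinates

$$
\nabla f(P(W_a))^T\{W_a-P(W_a)\} \tag{3.8}
$$

for valid $a$ and zero otherwise.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, expression (3.8) equals $\psi_a$ for every valid $a$.*

The matrix $\Sigma$ is therefore exactly that of SW, and Theorem 3.1 contains their theorem in full. Lemma 3.2 serves only this comparison and is not used to prove (3.5).

## 4 Consistent Estimation of $\mathscr Z_0$

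SW select pairs using the inequalities of Balke and Pearl (1997), in the form tested by Kitagawa (2015) and Sun (2023). Let $\mathcal H$ consist of the functions $(-1)^d1\{Y\in B,D=d\}$, where $d\in\{0,1\}$ and $B$ is a closed interval, possibly a single point. The pairs that satisfy the inequalities form the set

$$
\mathscr Z_0=\Big\{a\in\mathscr Z:\sup_{h\in\mathcal H}\Delta_ah=0\Big\}.
$$

Fix $\xi_0>0$ and define

$$
T_n=n\prod_{u\in\mathcal Z}\widehat p_u,\qquad
\widehat\sigma^2(h,a)=\frac{T_n}{n}\sum_{u\in a}\frac{\operatorname{Var}_{\widehat P_u}(h)}{\widehat p_u},\qquad
R_a=\sqrt{T_n}\,\bigg|\sup_{h\in\mathcal H}\frac{\widehat\Delta_ah}{\xi_0\vee\widehat\sigma(h,a)}\bigg|.
$$

The selected set is $\widehat{\mathscr Z}_0=\{a:R_a\le\tau_n^a\}$. The thresholds may be random and satisfy $\tau_n^a\to\infty$ and $\tau_n^a/\sqrt n\to0$ in probability. If some instrument value is missing from the sample, the set may be defined arbitrarily.

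**Proposition 4.1.** *We have $\mathscr Z_{\bar M}\subseteq\mathscr Z_0$. If the observations are i.i.d., then $\mathbb P(\widehat{\mathscr Z}_0=\mathscr Z_0)\to1$.*

Thus the rule meets the selection hypothesis of Theorem 3.2, and it meets that of Theorem 3.1 when $\mathscr Z_0=\mathscr Z_{\bar M}$. SW obtain the proposition from weak convergence of an empirical process and almost uniform convergence of $\widehat\sigma$. Our proof needs only the bound $\widehat\sigma\le1$ and a maximal inequality for a simple random walk.

## 5 Conclusion

The VSIV estimator is a vector of Wald ratios with some coordinates set to zero. An exact formula for the error of a Wald ratio gives its joint limit distribution, its covariance matrix, and its invariance to $g$. Bias reduction is an identity between squared errors, and selection consistency requires only a uniform convergence rate. We have not revisited the other results of SW, such as those on sharpness, unordered treatments, and drifting distributions.

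## References

Angrist, J. D. (1991). Grouped-data estimation and testing in simple labor-supply models. *Journal of Econometrics*, 47, 243–266.

Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association*, 90, 431–442.

Angrist, J. D. and Pischke, J.-S. (2009). *Mostly Harmless Econometrics*. Princeton University Press.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92, 1171–1176.

Chow, C. P. and Kasahara, H. (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd edition. Wiley.

Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society, Series B*, 80, 793–815.

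Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, 69, 383–393.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83, 2043–2063.

Kline, P. and Walters, C. R. (2019). On Heckits, LATE, and numerical equivalence. *Econometrica*, 87, 677–696.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory*, 21, 21–59.

Pötscher, B. M. (1991). Effects of model selection on inference. *Econometric Theory*, 7, 163–185.

Sun, Z. (2023). Instrument validity for heterogeneous causal effects. *Journal of Econometrics*, 237, 105523.

Sun, Z. and Wüthrich, K. (2022). Pairwise valid instruments. arXiv:2203.08050. Result numbers refer to the revised version with the application to parental education.

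van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics*, 11, 284–300.

Windmeijer, F., Farbmacher, H., Davies, N., and Davey Smith, G. (2019). On the use of the lasso for instrumental variables estimation with some invalid instruments. *Journal of the American Statistical Association*, 114, 1339–1350.

Zhao, A., Ding, P., and Li, F. (2026). Two-stage least squares with clustered data under the local average treatment effect framework. arXiv:2601.13507.

## Appendix A: Proofs of Main Results

### A.1 Identification and Asymptotic Normality

**Proof of Lemma 2.1.** Exclusion and random assignment imply that, for $u\in a$,

$$
\text{the law of }(Y,D)\text{ given }Z=u\text{ is the law of }(Y_{D_u}(a),D_u). \tag{A.1}
$$

Let $C=\{D_{z'}>D_z\}$. By monotonicity, almost surely,

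$$
Y_{D_{z'}}(a)-Y_{D_z}(a)=\{Y_1(a)-Y_0(a)\}1_C
\quad\text{and}\quad
D_{z'}-D_z=1_C.
$$

By (A.1), the left sides have expectations $\Delta_aY$ and $\Delta_aD$. Taking their ratio proves the lemma. ∎

**Proof of Lemma 3.1.** On the event $\{Z\in a\}$, we have $g(Z)=g(z)+\{g(z')-g(z)\}1\{Z=z'\}$. Hence, if $Q$ gives positive probability to $z$ and $z'$ and $q=Q(Z=z'\mid Z\in a)$, every integrable $V$ satisfies

$$
\operatorname{Cov}_Q(g(Z),V\mid Z\in a)=\{g(z')-g(z)\}\,q(1-q)\,\Delta_a^QV.
$$

Taking $Q=P$ and $V=D$, condition (3.2) gives $g(z')\ne g(z)$ and $\Delta_aD\ne0$. The factor in front of $\Delta_a^QV$ therefore cancels in (3.1), which proves the first equality in (3.3).

The second equality holds because $\Delta_a^Q\varepsilon_a=\Delta_a^QY-b_a\Delta_a^QD$. At $Q=P$, it gives $\Delta_a\varepsilon_a=0$. Since $P_z(\varepsilon_a)=0$ by definition, also $P_{z'}(\varepsilon_a)=0$. ∎

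**Proof of Theorem 3.1.** If $a$ is invalid, coordinate $a$ of $\sqrt n(\widehat\beta_1-\beta_1)$ is zero on the event $\{\widehat{\mathscr Z}_0=\mathscr Z_{\bar M}\}$. It is therefore $o_p(1)$, as (3.5) requires.

Let $a=(z,z')$ be valid. The law of large numbers gives $\widehat p_u\overset p\to p_u>0$ for $u\in a$ and $\widehat\Delta_aD\overset p\to\Delta_aD\neq0$. So, with probability tending to one, $a$ is selected and (3.3) applies to $Q=\widehat P$. On that event, coordinate $a$ of $\sqrt n(\widehat\beta_1-\beta_1)$ equals

$$
\frac1{\widehat\Delta_aD}\bigg(\frac{S_{z'}}{\widehat p_{z'}}-\frac{S_z}{\widehat p_z}\bigg),
\qquad\text{where}\quad
S_u=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_{a,i}\,1\{Z_i=u\}.
$$

The summands have mean zero by Lemma 3.1 and finite variance by Assumption 3.1, so $S_u=O_p(1)$. Replacing the three denominators by their limits thus changes the expression by $o_p(1)$ and turns it into $n^{-1/2}\sum_i\psi_a(Y_i,D_i,Z_i)$.

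There are finitely many pairs, so the expansion in (3.5) holds for the whole vector. Since $\psi$ has mean zero and finite second moments, the central limit theorem and Slutsky's lemma give the limit $N(0,\Sigma)$.

Finally, $b_a=\Delta_aY/\Delta_aD=\mathrm{LATE}_a$ for valid $a$, by (3.3) and Lemma 2.1. ∎

### A.2 Bias Reduction and the Covariance Formula

**Proof of Theorem 3.2.** On the event $\{\widehat{\mathscr Z}_0=\mathscr Z_0\}$, the two estimators differ only at coordinates $a\in\mathscr Z_P\setminus\mathscr Z_0$. There the screened estimator is zero, and so is $\beta_1$ because $\mathscr Z_{\bar M}\subseteq\mathscr Z_0$. This proves (3.7).

By the law of large numbers and (3.2), $\widehat b_a\overset p\to b_a$ for $a\in\mathscr Z_0$. Hence the screened estimator converges in probability to $\beta(\mathscr Z_0\cap\mathscr Z_P)$, which gives its asymptotic bias. The comparison follows because the last sum in (3.7) is nonnegative. ∎

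**Proof of Lemma 3.2.** We differentiate along a mixture, as in Hampel (1974). Fix a value $x$ of $(Y,D,Z)$ and let $Q=(1-t)P+t\delta_x$, where $\delta_x$ is the point mass at $x$. Since $b_a(Q)=f(Q(W_a))$, the value of (3.8) at $x$ is

$$
\lim_{t\downarrow0}\frac{b_a(Q)-b_a}{t}.
$$

For small $t$, identity (3.3) applies to $Q$. For $u\in a$, we have $P(\varepsilon_a1\{Z=u\})=0$, and so

$$
Q_u(\varepsilon_a)=\frac{t\,\delta_x(\varepsilon_a1\{Z=u\})}{Q(Z=u)}.
$$

As $t\downarrow0$, $Q(Z=u)\to p_u$ and $\Delta_a^QD\to\Delta_aD$. By (3.3), the limit above is $\psi_a(x)$. ∎

### A.3 Selection Consistency

**Proof of Proposition 4.1.** We work on the event that every $\widehat p_u$ is positive, whose probability tends to one. Fix $a=(z,z')$ and put $v=\sup_{h}\Delta_ah$ and $\widehat v=\sup_h\widehat\Delta_ah$. Both are nonnegative: take $B$ to be a point that is neither an atom of $Y$ nor an observed outcome.

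**Step (i): Valid pairs.** If $a$ is valid, (A.1) and monotonicity show that every $h=(-1)^d1\{Y\in B,D=d\}$ satisfies

$$
\Delta_ah=-\mathbb P\big(Y_d(a)\in B,\ D_{z'}>D_z\big)\le0.
$$

Hence $v=0$ and $a\in\mathscr Z_0$.

**Step (ii): A uniform rate.** We use the standard symmetrization argument (van der Vaart and Wellner, 1996, Section 2.3). Fix $d$ and $u$, and let $k_y=1\{Y\le y,D=d,Z=u\}$. Write $X_i=(Y_i,D_i,Z_i)$. Let $(X_i')$ be an independent copy of the sample, and let $(\eta_i)$ be independent fair signs, independent of both samples. Then

$$
\begin{aligned}
E\sup_y\big|(\widehat P-P)(k_y)\big|
&\le\frac1nE\sup_y\Big|\sum_i\eta_i\{k_y(X_i)-k_y(X_i')\}\Big|
\le\frac2nE\sup_y\Big|\sum_i\eta_ik_y(X_i)\Big|\\
&\le\frac2nE\max_{j\le n}|\eta_1+\dots+\eta_j|
\le\frac4{\sqrt n}.
\end{aligned}
$$

The suprema are measurable by right continuity. The first inequality uses Jensen's inequality and the symmetry between $X_i$ and $X_i'$, and the second is the triangle inequality. For the third, condition on the sample and sort the observations with $(D_i,Z_i)=(d,u)$ by outcome. The sums are then partial sums of at most $n$ independent signs. The last follows from Doob's inequality, which states that $E\max_{j\le n}M_j^2\le4EM_n^2$ for a square-integrable martingale $(M_j)$.

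The indicator of $\{Y\in B,D=d,Z=u\}$ is a difference of two monotone limits of functions $k_y$. Therefore $\sup_h|(\widehat P-P)(h1\{Z=u\})|=O_p(n^{-1/2})$. Moreover,

$$
p_u\{\widehat P_u(h)-P_u(h)\}=(\widehat P-P)(h1\{Z=u\})-(\widehat p_u-p_u)\widehat P_u(h),
$$

where $|\widehat P_u(h)|\le1$ and $\widehat p_u-p_u=O_p(n^{-1/2})$. It follows that

$$
|\widehat v-v|\le\sup_h|\widehat\Delta_ah-\Delta_ah|=O_p(n^{-1/2}).
$$

**Step (iii): Thresholding.** Each $h$ has variance at most $1/4$ under any law, and $T_n/n\le\widehat p_u$. Thus $\widehat\sigma\le1$. The supremum defining $R_a$ may be restricted to the nonempty set of $h$ with $\widehat\Delta_ah\ge0$, so

$$
\frac{\sqrt{T_n}\,\widehat v}{\xi_0\vee1}\le R_a\le\frac{\sqrt n\,\widehat v}{\xi_0}.
$$

If $v=0$, Step (ii) gives $R_a=O_p(1)$, and $a$ is selected with probability tending to one because $\tau_n^a\overset p\to\infty$.

If $v>0$, the lower bound divided by $\sqrt n$ converges in probability to $v(\prod_up_u)^{1/2}/(\xi_0\vee1)>0$. Then $a$ is discarded with probability tending to one because $\tau_n^a/\sqrt n\overset p\to0$.

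A union bound over the finitely many pairs completes the proof. ∎

## Appendix B: Extension to Ordered Treatments

SW also state their two theorems for a treatment with values $d_1<\dots<d_J$. Definition 2.1 applies with $d$ ranging over these values. We take the potential outcomes of valid pairs to be integrable, as their moment condition requires.

For a valid pair $a=(z,z')$ with $\Delta_aD\ne0$, let $C_j=\{D_{z'}\ge d_j>D_z\}$. The LATE is replaced by the average causal response of Angrist and Imbens (1995),

$$
\mathrm{ACR}_a=\frac{\sum_{j=2}^J\mathbb P(C_j)\,E\big[Y_{d_j}(a)-Y_{d_{j-1}}(a)\mid C_j\big]}{\sum_{j=2}^J(d_j-d_{j-1})\,\mathbb P(C_j)},
$$

where terms with $\mathbb P(C_j)=0$ are omitted.

**Theorem B.1.** *Theorems 3.1 and 3.2 and Lemma 3.2 hold for ordered treatments, with $\mathrm{ACR}_a$ in place of $\mathrm{LATE}_a$.*

**Proof.** Apart from Lemma 2.1, the proofs in Appendices A.1 and A.2 require only that $D$ be bounded. It therefore suffices to show that $\mathrm{ACR}_a=\Delta_aY/\Delta_aD$. When $D_{z'}\ge D_z$, every function $r$ on the treatment values satisfies the telescoping identity

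$$
r(D_{z'})-r(D_z)=\sum_{j=2}^J\{r(d_j)-r(d_{j-1})\}1_{C_j}.
$$

Apply it pointwise with $r(d)=Y_d(a)$ and with $r(d)=d$, and take expectations. By (A.1), the left sides become $\Delta_aY$ and $\Delta_aD$. The right sides become the numerator and the denominator of $\mathrm{ACR}_a$. ∎
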